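# Obstacle sets in $W^{m,p}$, $p>2$, are not nonexpansive retracts for any equivalent strictly convex, 2-uniformly smooth norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viscosity methods for generalized variational inequalities are usually set in a uniformly convex and 2-uniformly smooth Banach space, and they require a sunny nonexpansive retraction onto the constraint set. We ask whether the obstacle problem in a Sobolev space can be brought into this framework by a change of norm. On a bounded Lipschitz domain in $\mathbb R^d$, for all $m\ge1$ and $1<p<\infty$, we prove that an obstacle set in $W^{m,p}$ or $W_0^{m,p}$ is a nonexpansive retract for some equivalent strictly convex and 2-uniformly smooth norm if and only if $p=2$. For $W^{m,p}$ with $p>2$ and $mp>d$, the obstruction disappears if strict convexity is dropped or if the Lipschitz constant $1$ is relaxed to $1+\varepsilon$.

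**Keywords:** sunny nonexpansive retraction; variational inequality; obstacle problem; Sobolev space; renorming

## 1 Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Recall that $A:C\to E$ is called inverse-strongly accretive if, for some $\alpha>0$,
$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2\quad\forall x,y\in C.$$
A mapping $S:C\to C$ is a strict pseudocontraction if $I-S$ is inverse-strongly accretive. Its fixed point set is written $F(S)$.

The generalized variational inequality of Aoyama, Iiduka and Takahashi [1] asks for $u\in C$ with
$$\langle Au,J(v-u)\rangle\ge0\quad\forall v\in C.\tag{1.1}$$
Its solution set is written $\mathrm{BVI}(C,A)$. Yu and Song [2] studied a viscosity iteration, built from a convex combination of a relaxation of $S$ and the mapping $Q_C(I-\lambda A)$, for finding a point of $F(S)\cap\mathrm{BVI}(C,A)$. They assume that $E$ is uniformly convex and 2-uniformly smooth, and that there is a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$.

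Among the 2-uniformly smooth spaces, [2] lists $L^p$ and the Sobolev spaces $W^{m,p}$, $p\ge2$. The model variational inequality in a Sobolev space is the obstacle problem [3], whose constraint set is
$$C_\psi=\{u\in E:u\ge\psi\text{ a.e.}\},\qquad\psi\in E.$$
In $L^p$ the required retraction is $u\mapsto\max\{u,\psi\}$, and in $W^{m,2}$ it is the metric projection. Neither construction works in $W^{m,p}$ for $p>2$. However, a Sobolev space has many natural norms, and the framework of [1, 2] leaves us free to design one for the constraint. This suggests the following question.

*Can $W^{m,p}$ be given an equivalent uniformly convex and 2-uniformly smooth norm for which $C_\psi$ is a sunny nonexpansive retract?*

The closest earlier results concern a given norm. Bruck [4] proved that a space of dimension at least three is a Hilbert space if it has a bounded smooth convex nonexpansive retract. Norm-one projections in classical function spaces are surveyed in [5]. Recently, Wu [6] proved rigidity theorems for locally compact perturbations of the identity in Bochner spaces and for asymptotically transitive norms. These results do not decide the question, since $C_\psi$ is unbounded, is not smooth and may have empty interior, while the unknown norm need have no symmetry or lattice property. We know of no earlier treatment of it.

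In this paper, we show that on bounded Lipschitz domains the answer is negative for all $m\ge1$, all dimensions $d$ and all $p\ne2$. For $p>2$ and every equivalent uniformly convex and 2-uniformly smooth norm, it follows that (1.1) over $C_\psi$ can fail to have a solution even when $A$ is a translate of the identity.

The proof borrows three classical devices. The passage from a retract to norm-one projections is in the spirit of [4]. For $d=1$ we obtain isometries as limits of products of nearby projections, an idea familiar from the quantum Zeno effect [7], using Young's argument [8] in its noncommutative form [9]. For $mp\le d$ we iterate the finely distributed obstacles of critical capacity used by Cioranescu and Murat [10].

## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $m\ge1$ be an integer, and let $1<p<\infty$. From now on, $E$ is the real space $W^{m,p}(\Omega)$ or $W_0^{m,p}(\Omega)$, and $\mathcal D$ is its dense subspace $C^\infty(\overline\Omega)$ or $C_c^\infty(\Omega)$, respectively. The usual norm is
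$$\|u\|_W=\Big(\sum_{|\alpha|\le m}\int_\Omega|D^\alpha u|^p\Big)^{1/p}.$$
The symbol $\|\cdot\|$ denotes an equivalent norm, to which $J$, distances and nonexpansiveness refer. We write $a\lesssim b$ if $a\le cb$ with $c$ independent of the varying quantities. The embedding, trace and compactness theorems that we use are in [11].

A subset of a Banach space $X$ is a nonexpansive retract if it is the range of a nonexpansive mapping $Q:X\to X$ with $Q^2=Q$. The retraction is sunny if $Q(Qx+t(x-Qx))=Qx$ for all $x\in X$ and $t\ge0$.

**Lemma 2.1** [12] *In a reflexive and strictly convex Banach space $X$, every nonempty fixed point set of a nonexpansive mapping $X\to X$ is a nonexpansive retract. So is every nonempty intersection of two nonexpansive retracts.*

**Lemma 2.2** [13] *If $X$ is 2-uniformly smooth, there is $L>0$ such that, for all $x,y\in X$,*
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+L\|y\|^2,$$
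*and consequently $\|Jx-Jy\|\le L\|x-y\|$.*

A Borel subset of a separable Banach space is *Gauss null* if it is null for every nondegenerate Gaussian measure. Proper closed subspaces are Gauss null, and the class is stable under translations and countable unions. Suppose that $\mathcal N$ is Gauss null and $e$ is a vector. By Fubini's theorem, there is a dense set of points $w$ such that $w+\tau e\notin\mathcal N$ for almost every $\tau\in\mathbb R$.

**Lemma 2.3** [14, Chapter 6] *A Lipschitz mapping from a separable Banach space into a reflexive Banach space is Gâteaux differentiable outside a Gauss null set.*

For a compact set $K\subset\Omega$, let $T_K$ be the closure of the cone of those $h\in E$ that are nonnegative a.e. on some neighborhood of $K$. When $\|\cdot\|$ is smooth, put
$$E_K=T_K\cap(-T_K),\qquad G_K=\{g\in E:\langle g,Jh\rangle=0\ \ \forall h\in E_K\}.$$
These are closed subspaces, and $E_K$ contains every function that vanishes near $K$. If $K\subset K'$, then $E_{K'}\subset E_K$ and $G_K\subset G_{K'}$.

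**Lemma 2.4** *Suppose that $\|\cdot\|$ is smooth and strictly convex, and that the positive cone $C_0$ is a nonexpansive retract. Then $E=E_K\oplus G_K$ for every compact $K\subset\Omega$. The associated projection $P_K$ onto $E_K$ has norm at most one, and*
$$\|v-P_Kv\|\le2\operatorname{dist}(v,E_K)\quad\forall v\in E.\tag{2.1}$$

*Proof* Choose nonnegative $f_j\in\mathcal D$, each vanishing near $K$, whose positivity sets cover $\overline\Omega\setminus K$. In the case of $W_0^{m,p}$, they are to cover $\Omega\setminus K$. Put $c=\sum\varepsilon_jf_j$, with $\varepsilon_j>0$ so small that the series converges in $E$. Then $-c\in T_K$, so the increasing sets $C_0-nc$ lie in $T_K$.

Their union is dense in $T_K$. Indeed, let $h\ge0$ near $K$, and take a cutoff $\chi\in C_c^\infty(\Omega)$, equal to $1$ near $K$, with $\chi h\ge0$. If $h_k\in\mathcal D$ and $h_k\to h$, then $\chi h+(1-\chi)h_k\to h$, and each of these functions belongs to some $C_0-nc$.

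Each $C_0-nc$ is a nonexpansive retract containing $0$. The pointwise weak limit of the retractions along a free ultrafilter is a nonexpansive retraction onto $T_K$. By Lemma 2.1, there is a nonexpansive retraction $R$ onto $E_K$.

For $h\in E_K$ and real $t$, we have $\|th-Rv\|\le\|th-v\|$. Letting $t\to\pm\infty$ and using smoothness gives $\langle v-Rv,Jh\rangle=0$. Thus $E=E_K+G_K$. For $h\in E_K$ and $g\in G_K$, the identity $\|h\|^2=\langle h+g,Jh\rangle$ gives $\|h\|\le\|h+g\|$. Hence the sum is direct, $\|P_K\|\le1$, and (2.1) follows. $\square$

The next lemma is a disjointness estimate of Kadec–Pełczyński type [15].

**Lemma 2.5** *Let $Z\subset\Omega$ be compact and of Lebesgue measure zero. Let $F$ be a closed subspace of $E$ such that the operator $w\mapsto(1-\chi)w+F\in E/F$ has finite rank whenever $\chi\in C_c^\infty(\Omega)$ equals $1$ near $Z$. Put $q(v)=\inf_{h\in F}\|v-h\|_W$. If $w_n\rightharpoonup0$, then*
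$$\limsup_n q(v+w_n)^p\le q(v)^p+\limsup_n\|w_n\|_W^p\quad\forall v\in E.$$

*Proof* Put $b=\limsup\|w_n\|_W$. Let $U\subset\Omega$ be an open neighborhood of $Z$, and take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $Z$. The finite rank assumption gives $q((1-\chi)w_n)\to0$. The Leibniz rule and Rellich's theorem give $\limsup\|\chi w_n\|_W\le b$. For any $v'\in v+F$, splitting the integrals over $\Omega\setminus U$ and $U$ yields
$$\limsup_n q(v+w_n)^p\le\|v'\|_W^p+\big(\|v'\|_{W^{m,p}(U)}+b\big)^p.$$
Shrink $U$ to $Z$, and then take the infimum over $v'$. $\square$

Let $Y$ be a smooth Banach space. We call $\phi\in Y^*$ *admissible* if there is $g\in Y$ such that
$$\phi(g)=1\qquad\text{and}\qquad\langle g,Jh\rangle=0\quad\forall h\in\ker\phi.$$
The vector $g$ is unique, and we call it the *normal* of $\phi$. The projection $I-\phi(\cdot)g$ has norm at most one, so $\|g\|\le2/\|\phi\|$.

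**Lemma 2.6** *Let $Y$ be strictly convex and 2-uniformly smooth.*

(1) *If $\phi,\phi'$ are admissible with normals $g,g'$, then*
$$\|g'-g\|\le\big(L\|g'\|^2+\|g\|\|g'\|\big)\|\phi'-\phi\|.$$

(2) *Let $\phi_1,\dots,\phi_n$ be linearly independent and admissible, with normals $g_1,\dots,g_n$. Then there is $y\in g_n+\operatorname{span}\{g_j:j<n\}$ with $\phi_j(y)=0$ for $j<n$ and*
$$0<\|y\|^2\le L\|g_n\|^2|\phi_n(y)|.$$

*Proof* If $g$ is the normal of $\phi$, then for every $y\in Y$,
$$|\langle g,Jy\rangle|=|\langle g,Jy-J(y-\phi(y)g)\rangle|\le L\|g\|^2|\phi(y)|.\tag{2.2}$$

For (1), put $y=g'-\phi(g')g\in\ker\phi$. Then
$$\|y\|^2=\langle g',Jy\rangle\le L\|g'\|^2\|\phi'-\phi\|\|y\|.$$
Since $g'-g=y+(\phi-\phi')(g')g$, the estimate follows.

For (2), note first that $\langle g,Jy\rangle=0$ forces $\phi(y)=0$. Indeed, both $y$ and $y-\phi(y)g$ then minimize the strictly convex norm on the line $y+\mathbb Rg$. Applying this to vectors biorthogonal to the $\phi_j$, we see that the $g_j$ are linearly independent.

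If $x\in\operatorname{span}\{g_j:j<n\}$ is annihilated by $\phi_1,\dots,\phi_{n-1}$, then $\|x\|^2=\langle x,Jx\rangle=0$. Hence these functionals map that span bijectively onto $\mathbb R^{n-1}$. The required $y$ therefore exists, and it is nonzero by independence. Finally, $\|y\|^2=\langle g_n,Jy\rangle$, and (2.2) applies. $\square$

We also need standard capacity estimates, whose proofs we include. Put $D=(-\frac12,\frac12)^d$ and $S_t=\{0\}\times[-\frac t2,\frac t2]^{d-1}$, and let $\sigma_t$ be normalized surface measure on $S_t$. Set
$$\gamma(t)=t^{d-mp}\ \text{ if }mp<d,\qquad\gamma(t)=(\log(1/t))^{1-p}\ \text{ if }mp=d.$$

**Lemma 2.7** *Let $mp\le d$ and $0<t\le1/4$. The following hold with constants depending only on $m,p,d$.*

(1) *There is $\varphi^t\in C_c^\infty(D)$ with $0\le\varphi^t\le1$, $\varphi^t=1$ near $S_t$, and $\|\varphi^t\|_{W^{m,p}(D)}^p\lesssim\gamma(t)$.*

(2) *For $w\in W^{m,p}(D)$,*
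$$\int|w|^p\,d\sigma_t\lesssim\int|w|^p\,d\sigma_1+\gamma(t)^{-1}\int_D|\nabla^mw|^p.$$

*Proof* Fix $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ near $\frac12\overline D$. For $mp<d$, take $\varphi^t(x)=\chi(x/(2t))$. For $mp=d$, take $\varphi^t(x)=k^{-1}\sum_{i=0}^{k-1}\chi(2^ix)$ with $k=\lfloor\log_2(1/t)\rfloor$; the derivatives of the summands have disjoint supports. In both cases, (1) follows by scaling.

For (2), we may assume that $w$ is smooth. Put $f=1_D\sum_{|\alpha|\le m}|D^\alpha w|$. Sobolev's integral representation gives
$$|w(x)|\lesssim\int_{|y|\le\sqrt d}|y|^{m-d}f(x-y)\,dy.$$
By Hölder's inequality, the part $|y|>t$ is $\lesssim\gamma(t)^{-1/p}\|f\|_p$ pointwise. For the part $|y|\le t$, use Young's convolution inequality in the last $d-1$ variables and Hölder's inequality in the first. This bounds its $L^p$ norm on $\{x_1=0\}$ by a constant times $t^{m-1/p}\|f\|_p$. Its norm in $L^p(\sigma_t)$ is therefore $\lesssim t^{m-d/p}\|f\|_p$. Hence
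$$\int|w|^p\,d\sigma_t\lesssim\gamma(t)^{-1}\|w\|_{W^{m,p}(D)}^p.$$
Apply this to $w-\pi$, where $\pi$ is a polynomial of degree less than $m$ with $\|w-\pi\|_{W^{m,p}(D)}\lesssim\|\nabla^mw\|_p$. It remains to observe that
$$\max_{S_1}|\pi|\lesssim\|\pi\|_{L^p(\sigma_1)}\lesssim\|w\|_{L^p(\sigma_1)}+\|\nabla^mw\|_p.\qquad\square$$

## 3 Main results

**Theorem 3.1** *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $m\ge1$ be an integer, and let $1<p<\infty$. Let $E$ be $W^{m,p}(\Omega)$ or $W_0^{m,p}(\Omega)$, and let $\psi\in E$. The following are equivalent:*

(a) *$C_\psi$ is a sunny nonexpansive retract of $E$ for some equivalent uniformly convex and 2-uniformly smooth norm;*

(b) *$C_\psi$ is a nonexpansive retract of $E$ for some equivalent strictly convex and 2-uniformly smooth norm;*

(c) *$p=2$.*

*Proof* The metric projection gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate. Assume (b). After a translation, we may take $\psi=0$.

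By Lemma 2.2, the average of $\|\sum_{i=1}^N\pm x_i\|^2$ over all signs is at most $L\sum\|x_i\|^2$. For disjointly supported unit vectors this gives $N^{2/p}\lesssim N$, so $p\ge2$. We suppose that $p>2$ and seek a contradiction.

**Case I: $mp>d$.** We shall show that the Hessian of the squared norm vanishes in certain directions, and that following these directions contradicts strict convexity.

The evaluations $\delta_s$, $s\in\Omega$, belong to $E^*$ and depend continuously on $s$. Moreover, $E_s:=E_{\{s\}}=\ker\delta_s$. By Lemma 2.4, each $\delta_s$ is admissible. Let $g_s$ be its normal, and put $P_s=I-\delta_s(\cdot)g_s$. By Lemma 2.6(1), $s\mapsto g_s$ is continuous. By Lemma 2.6(2), for $r\ne\tau$ the restriction of $\delta_r$ to $E_\tau$ is admissible in $E_\tau$, with normal $P_\tau g_r/(P_\tau g_r)(r)$.

We now choose a space $Y$ and a nondegenerate closed segment $\Sigma\subset\Omega$.

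- If $d\ge2$, put $Y=E$, and take any such segment.
- If $d=1$, take $[a,b']\subset\Omega$ so short that $g_\tau(r)\ge1/2$ for all $\tau,r\in[a,b']$. Put $Y=E_a$, fix $b\in(a,b')$, and take $\Sigma\subset(b,b']$.

For $s\in\Sigma$, let $e_s\in Y$ be the normal of $\delta_s|_Y$. It depends continuously on $s$. Shortening $\Sigma$, we arrange that
$$e_s(t)\ge1/2\quad\forall s,t\in\Sigma.\tag{3.1}$$
We identify $\Sigma$ with a real interval $[t_-,t_+]$. In Steps 1–3, $J$ is the duality mapping of $Y$.

*Step 1. Accumulating zeros force a flat direction.*

Let $J$ be Gâteaux differentiable at $u\in Y$, and let $s\in\Sigma$. Put $Z=\{s\}$ if $d\ge2$, and $Z=\{a,s\}$ if $d=1$. Suppose that $\phi_1,\phi_2,\dots$ are linearly independent admissible functionals on $Y$ such that:

(i) $\phi_n(u)=0$ for all $n$, and $\phi_n\to\delta_s$ in $Y^*$;

(ii) for every neighborhood $U$ of $Z$, all but finitely many $\phi_n$ annihilate the functions in $Y$ that vanish on $U$.

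We claim that $DJ(u)e_s=0$.

The form $H(x,y)=\langle y,DJ(u)x\rangle$ is nonnegative and bounded by $L$. It is also symmetric. Indeed, in finite dimensions Gâteaux and Fréchet differentiability agree for Lipschitz mappings, so $\frac12\|\cdot\|^2$ is twice differentiable at $u$ on each plane through $u$.

Let $f_n$ be the normal of $\phi_n$, so that $f_n\to e_s$. For $h\in\ker\phi_n$, we have $\langle f_n,J(u+th)\rangle=0$ for all $t$. Differentiating gives
$$H(f_n,\cdot)=c_n\phi_n,\qquad c_n=H(f_n,f_n)\to H(e_s,e_s).$$

Suppose that $H(e_s,e_s)>0$. Let $y_n$ be given by Lemma 2.6(2) for $\phi_1,\dots,\phi_n$, and put $v_n=y_n/\|y_n\|$. Then $H(v_j,v_n)=0$ for $j<n$, and $H(y_n,y_n)=c_n\phi_n(y_n)\ge0$. Hence there is $\varepsilon>0$ such that
$$H(v_n,v_n)\ge\frac{c_n}{L\|f_n\|^2}\ge\varepsilon\quad\text{for all large }n.$$

By (ii), Lemma 2.5 applies to $F=\{h\in Y:\phi_n(h)=0\ \forall n\}$. A subsequence of $(v_n)$ converges weakly to some $v$, and $v\in F$. Applying Lemma 2.5 repeatedly to the differences $v_n-v$ along this subsequence, we find large indices $n_1<n_2<\cdots$ such that $x_N=\sum_{k\le N}v_{n_k}$ satisfies $q(x_N)^p\lesssim N$.

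For $h\in F$, we have $\langle x_N,Jh\rangle=0$. Thus $\|h\|\le\|x_N-h\|$, and so $\|x_N\|\le2\|x_N-h\|$. It follows that
$$\varepsilon N\le H(x_N,x_N)\le L\|x_N\|^2\lesssim q(x_N)^2\lesssim N^{2/p},$$
which is impossible. Therefore $H(e_s,e_s)=0$, and the claim follows from the Cauchy–Schwarz inequality for $H$.

*Step 2. Almost every sign change gives a flat direction.*

We construct a Gauss null set $\mathcal N\subset Y$ such that, for $u\notin\mathcal N$, the derivative $DJ(u)$ exists and, for all $t<t'$ in $\Sigma$,
$$u(t)<0<u(t')\quad\Longrightarrow\quad DJ(u)e_s=0\ \text{ for some }s\in[t,t'].\tag{3.2}$$

If $d\ge2$, take the null set given by Lemma 2.3 for $J$. Let $\xi\in\mathbb R^d$ be a unit vector perpendicular to $\Sigma$. For large $n$, the function $u$ has a zero $z_n$ on the segment $[t,t']+\xi/n$. These zeros are distinct, and a subsequence converges to some $s\in[t,t']$. Step 1 applies to the corresponding evaluations $\delta_{z_n}$.

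Now let $d=1$. Here $u$ may have only finitely many zeros, so we produce further admissible functionals from isometries. Put $\theta=1-1/p>1/2$. The Sobolev embedding and Lemma 2.6(1) give
$$\|\delta_s-\delta_t\|+\|g_s-g_t\|\lesssim|s-t|^\theta\quad\forall s,t\in[a,b].$$
For $\sigma,t,\tau\in[a,b]$ and $h\in E_\sigma$, we therefore have
$$\|P_\tau P_th-P_\tau h\|=|h(t)-h(\sigma)|\,\|P_\tau(g_t-g_\tau)\|\lesssim|t-\sigma|^\theta|\tau-t|^\theta\|h\|.\tag{3.3}$$

Given a monotone partition $\sigma=t_0,\dots,t_n=\tau$, consider the product $P_{t_n}\cdots P_{t_1}:E_\sigma\to E_\tau$. If $n\ge2$, some interior point $t_i$ satisfies $|t_{i+1}-t_{i-1}|\le2|\tau-\sigma|/(n-1)$. All factors have norm at most one, so by (3.3), deleting this point changes the product by $O\big((|\tau-\sigma|/(n-1))^{2\theta}\big)$. Since $2\theta>1$, successive deletions show that the product differs from $P_\tau|_{E_\sigma}$ by $O(|\tau-\sigma|^{2\theta})$.

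Applying this on each subinterval, we see that refining a partition changes the product by $O(\sum|t_i-t_{i-1}|^{2\theta})$. As the mesh tends to zero, the products thus converge in norm to an operator $V_{\sigma\tau}:E_\sigma\to E_\tau$ of norm at most one, and
$$\|V_{\sigma\tau}h-P_\tau h\|\lesssim|\tau-\sigma|^{2\theta}\|h\|.$$
By (3.3) with $\tau=\sigma$, running through a partition forwards and then backwards gives the identity up to $O(\sum|t_i-t_{i-1}|^{2\theta})$. Hence $V_{\tau\sigma}=V_{\sigma\tau}^{-1}$, and these operators are surjective isometries.

Write $V_\tau=V_{a\tau}$, with $V_a=I$. For $a\le\tau<\tau'\le b$, we have $V_{\tau'}=V_{\tau\tau'}V_\tau$, so
$$V_{\tau'}u=V_\tau u-(V_\tau u)(\tau')\,g_{\tau'}+O\big((\tau'-\tau)^{2\theta}\|u\|\big).\tag{3.4}$$
In particular, $V_\tau:Y\to E$ is norm continuous in $\tau$. Also, $V_\tau h=h$ whenever $h$ vanishes on $[a,\tau]$. Since $V_\tau$ is an isometry onto $E_\tau$, the functionals
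$$\phi_{\tau,r}(h)=(V_\tau h)(r),\qquad\tau\in[a,b],\ r\in\Sigma,$$
are admissible on $Y$.

Let $\mathcal N$ be the union of the null set given by Lemma 2.3 and the proper closed subspaces
$$\{u\in Y:V_\sigma u=0\text{ on }[\sigma,\sigma']\},\qquad\sigma<\sigma'\text{ rational in }[a,b].$$
Let $u\notin\mathcal N$ satisfy $u(t)<0<u(t')$. For small $\eta>0$, each $V_\tau u$ with $\tau\in[a,a+\eta]$ has a zero in $[t,t']$. We claim that infinitely many points of $[t,t']$ occur as such zeros.

Otherwise, finitely many closed sets $\{\tau:(V_\tau u)(r)=0\}$ cover $[a,a+\eta]$. One of them contains an interval $[\sigma,\sigma']$ with rational endpoints. For $\tau<\tau'$ in this interval, evaluate (3.4) at $r$. Since $g_{\tau'}(r)\ge1/2$, we obtain $|(V_\tau u)(\tau')|\lesssim(\tau'-\tau)^{2\theta}$. Then (3.4) gives $\|V_{\tau'}u-V_\tau u\|\lesssim(\tau'-\tau)^{2\theta}$, so $\tau\mapsto V_\tau u$ is constant on $[\sigma,\sigma']$. Hence $(V_\sigma u)(\tau)=(V_\tau u)(\tau)=0$ on this interval, contrary to $u\notin\mathcal N$.

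We can therefore choose $\tau_n\to a$ and distinct points $r_n\in[t,t']$, converging to some $s$, with $\phi_{\tau_n,r_n}(u)=0$. The functional $\phi_{\tau_n,r_n}$ agrees with $\delta_{r_n}$ on functions vanishing on $[a,\tau_n]$. So these functionals are linearly independent and satisfy (ii). They converge to $\delta_s$ by the continuity of $V_\tau$. Step 1 now proves (3.2).

*Step 3. Following the flat directions.*

Choose $u_0\in Y$ with $u_0(t_-)<-\max_{s\in\Sigma}e_s(t_-)$ and $u_0(t_+)>0$. For a positive integer $n$, define
$$u_{k+1}=u_k+\frac1n e_{s_k},\qquad0\le k<n,$$
where $s_k$ denotes the smallest zero of $u_k$ in $\Sigma$. Each $u_k$, $k\le n$, is negative at $t_-$ and positive at $t_+$, so $s_k$ exists. By (3.1), $s_{k+1}<s_k$. Moreover, for $0<\tau<1/n$, the function $u_k+\tau e_{s_k}$ is negative at $s_{k+1}$ and positive at $s_k$.

Let $\omega$ be the modulus of continuity of $s\mapsto e_s$. If $w\notin\mathcal N$ has these two signs, then (3.2) provides $s\in[s_{k+1},s_k]$ with
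$$\|DJ(w)e_{s_k}\|=\|DJ(w)(e_{s_k}-e_s)\|\le L\,\omega(s_k-s_{k+1}).$$
There are translates of the segment $[u_k,u_{k+1}]$, arbitrarily close to it, that meet $\mathcal N$ in sets of length zero. Integrating along them and passing to the limit, we obtain
$$\|Ju_{k+1}-Ju_k\|\le\frac Ln\,\omega(s_k-s_{k+1}).$$
At most $(t_+-t_-)\sqrt n$ of the differences $s_k-s_{k+1}$ exceed $n^{-1/2}$. Consequently, $\|Ju_n-Ju_0\|\to0$ as $n\to\infty$.

On the other hand, $u_n-u_0$ belongs to the closed convex hull of $\{e_s:s\in\Sigma\}$. This set is compact and, by (3.1), does not contain $0$. A limit point $u^*$ of the endpoints $u_n$ therefore satisfies $u^*\ne u_0$ and $Ju^*=Ju_0$. This is impossible, because the duality mapping of a strictly convex space is injective.

**Case II: $mp\le d$.** We shall construct a set $K$ and a vector of $G_K$ that lies too close to $E_K$ for (2.1) to hold.

*Step 4. A tree of obstacles.*

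Fix a closed axis-parallel cube in $\Omega$, and let $Z$ be its midsection perpendicular to the first axis. Let $K\subset Z$ be a finite union of congruent, nonoverlapping, closed axis-parallel $(d-1)$-cubes, and let $\nu_K$ be normalized surface measure on $K$. Functions in $E_K$ have zero trace on $K$.

Given $r\ge1$, subdivide $K$ into $k$ congruent cubes of small side $\ell$, and define $t$ by
$$k\ell^{d-mp}\gamma(t)=1/r.$$
Since $k\ell^{d-1}$ is constant and $mp>1$, we have $t\to0$ as $\ell\to0$. Replace each of the $k$ cubes by the concentric cube of side $t\ell$. Place a rescaled copy of $\varphi^t$ in each of the corresponding disjoint $d$-cubes of side $\ell$, and add these copies.

Letting $\ell\to0$ produces sets $K_n\subset K$ and functions $\varphi_n\in C_c^\infty(\Omega)$, with $0\le\varphi_n\le1$ and $\varphi_n=1$ near $K_n$. For a constant $c_0$ independent of $K$ and $r$, they satisfy
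$$\nu_{K_n}\to\nu_K\quad\text{weakly as measures},\tag{3.5}$$
$$\int|w|^p\,d\nu_{K_n}\le c_0\int|w|^p\,d\nu_K+c_0r\|w\|_W^p\quad\forall w\in E,\tag{3.6}$$
$$f\varphi_n\rightharpoonup0,\qquad\limsup_n\|f\varphi_n\|_W^p\le\frac{c_0}r\int|f|^p\,d\nu_K\quad\forall f\in\mathcal D.\tag{3.7}$$
Here (3.6) follows by rescaling Lemma 2.7(2) and averaging over the cubes. For (3.7), note that each cube contributes $O(\ell^{(m-|\alpha|)p}/(kr))$ to $\int|D^\alpha\varphi_n|^p$, and apply the Leibniz rule. We enlarge $c_0$ so that also $\int|w|^p\,d\nu_Z\le c_0\|w\|_W^p$.

Let $\rho\ge2c_0$ be an integer, to be fixed in Step 6, and let $N\ge1$. *All constants below are independent of $N$.*

Build a tree of depth $N$ whose root $o$ carries the set $K_o=Z$. The children of a node $\mathbf n$ of depth $|\mathbf n|=j<N$ are obtained by applying the above construction to $K_{\mathbf n}$ with $r=\rho^{j+1}$. Each node thus carries a set $K_{\mathbf n}$ and a measure $\nu_{\mathbf n}$, and each node other than the root carries a cutoff $\varphi_{\mathbf n}$. Induction with (3.6) gives
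$$\int|w|^p\,d\nu_{\mathbf n}\le2c_0\rho^{|\mathbf n|}\|w\|_W^p\quad\forall w\in E.\tag{3.8}$$

At a leaf, put $R_{\mathbf n}=P_{K_{\mathbf n}}$. Since $E$ is separable and reflexive, the operators of norm at most one form a compact metrizable set in the weak operator topology. Working towards the root and passing to subsequences of children, we define $R_{\mathbf n}$ at every other node as the limit of the operators at its children. The range of $I-R_{\mathbf n}$ lies in $G_Z$, because $G_Z$ is weakly closed.

*Step 5. A lower bound at the root.*

Put $R=R_o$ and $\Lambda(w)=\int w\,d\nu_o$. We claim that
$$\|I-R\|\gtrsim\rho^{-N}.\tag{3.9}$$

By metrizability, there is a sequence of leaves whose projections $P_k$ converge to $R$ and whose measures $\nu_k$ converge to $\nu_o$. By (3.8) and the density of $\mathcal D$, we have $\int w\,d\nu_k\to\Lambda(w)$ for every $w\in E$.

For $v\in E$, put $z_k=P_kv-Rv\rightharpoonup0$. Since $P_kv$ vanishes $\nu_k$-a.e., (3.8) gives
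$$|\Lambda(Rv)|^p=\lim_k\Big|\int z_k\,d\nu_k\Big|^p\le2c_0\rho^N\liminf_k\|z_k\|_W^p.$$
For $p\ge2$, there is $c_p>0$ such that $|x+y|^p\ge|x|^p+p|x|^{p-2}xy+c_p|y|^p$ for all real $x,y$. Applying this to each derivative, we find
$$\liminf_k\|P_kv\|_W^p\ge\|Rv\|_W^p+\frac{c_p}{2c_0}\rho^{-N}|\Lambda(Rv)|^p.\tag{3.10}$$

Fix $v_0\in E$, independently of $N$, with $\Lambda(v_0)=1$. Suppose that $\|I-R\|<\varepsilon\rho^{-N}$. By (3.10), there are constants $\kappa,\kappa'>0$ with the following property for all sufficiently small $\varepsilon$. Whenever $\|v\|\le\|v_0\|$ and $\Lambda(v)\ge1/2$, some $v'=P_kv$ satisfies
$$\|v'\|\le\|v\|,\qquad\|v'\|_W^p\ge\|v\|_W^p+\kappa\rho^{-N},\qquad\Lambda(v')\ge\Lambda(v)-\kappa'\varepsilon\rho^{-N}.$$
Starting from $v_0$, we can repeat this at least $\rho^N/(2\kappa'\varepsilon)$ times. We arrive at a vector $v$ with $\|v\|\le\|v_0\|$ and $\|v\|_W^p\ge\kappa/(2\kappa'\varepsilon)$. For $\varepsilon$ below a threshold independent of $N$, this contradicts the equivalence of the norms. Thus (3.9) holds.

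Choose $v\in\mathcal D$ with $\|v\|\le1$ and $\|v-Rv\|\gtrsim\rho^{-N}$, and put
$$y_{\mathbf n}=\rho^N(I-R_{\mathbf n})v\in G_Z.$$
By (3.5) and (3.7), we may discard finitely many children of each node so that $\int|v|^p\,d\nu_{\mathbf n}\le\int|v|^p\,d\nu_o+1$ at all nodes, and $\|v\varphi_{\mathbf n}\|_W^p\lesssim\rho^{-N}$ at all leaves. At a leaf, $v-v\varphi_{\mathbf n}\in E_{K_{\mathbf n}}$, so (2.1) gives $\|y_{\mathbf n}\|\le2\rho^N\|v\varphi_{\mathbf n}\|$.

Put $b_j=\sup_{|\mathbf n|=j}\|y_{\mathbf n}\|_W^p$. By weak lower semicontinuity,
$$1\lesssim b_0\le b_1\le\cdots\le b_N\lesssim\rho^{N(p-1)}.\tag{3.11}$$

*Step 6. Averaging over a finite subtree.*

Let $0\le i<N$. Let $1=M_i,M_{i+1},\dots,M_N$ be positive integers, each dividing the next, and let $\lambda_{i+1},\dots,\lambda_N\ge0$ have sum $1$. We claim that
$$b_i\le c_1\Big(b_i\sum_{j>i}\lambda_j^pM_j\rho^{i-j}+\sum_{j>i}M_j^{1-p}b_j\Big),\tag{3.12}$$
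where $c_1$ depends only on $p$, $c_0$ and the equivalence constants of the two norms. In particular, $c_1$ does not depend on $\rho$.

Fix a node $\mathbf m$ of depth $i$, a function $f\in\mathcal D$ and $\eta>0$. Let $q$ be the seminorm of Lemma 2.5 for $F=E_Z$. Starting from $\mathbf m$, we select descendants one at a time, level by level, giving each selected node of depth $j-1$ exactly $M_j/M_{j-1}$ selected children. For a selected node $\mathbf n$ of depth $j>i$, with parent $\mathbf n^-$, put
$$z_{\mathbf n}=\frac{y_{\mathbf n}-y_{\mathbf n^-}}{M_j},\qquad w_{\mathbf n}=\lambda_jf\varphi_{\mathbf n}\prod_{\mathbf n'}(1-\varphi_{\mathbf n'}).$$
The product runs over the nodes of depth $j$ selected before $\mathbf n$.

Keep the earlier choices fixed, and let $\mathbf n$ run through the children of $\mathbf n^-$. Then $z_{\mathbf n}$ and $w_{\mathbf n}$ tend weakly to zero, and $\int|f|^p\,d\nu_{\mathbf n}\to\int|f|^p\,d\nu_{\mathbf n^-}$. Furthermore, by (3.11) and (3.7),
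$$\|z_{\mathbf n}\|_W^p\le2^pM_j^{-p}b_j,\qquad\limsup\|w_{\mathbf n}\|_W^p\le c_0\lambda_j^p\rho^{-j}\int|f|^p\,d\nu_{\mathbf n^-}.$$
By Lemma 2.5, we can choose each node so far along its sequence that the sums $z=\sum z_{\mathbf n}$ and $w=\sum w_{\mathbf n}$ satisfy
$$q(z)^p\le2^p\sum_{j>i}M_j^{1-p}b_j+\eta,\qquad q(w)^p\le c_0\int|f|^p\,d\nu_{\mathbf m}\sum_{j>i}\lambda_j^pM_j\rho^{-j}+\eta.$$

Let $K$ be the union of the sets at the selected leaves. By telescoping, $y=y_{\mathbf m}+z$ is the average of the vectors $y_{\mathbf n}$ over these leaves, so $y\in G_K$. Also $z\in G_Z$.

The terms of depth $j$ in $w$ add up to $\lambda_jf\big(1-\prod(1-\varphi_{\mathbf n})\big)$, where the product runs over all selected nodes of that depth. The sets at these nodes cover $K$, so this sum equals $\lambda_jf$ near $K$. Hence $f-w\in E_K$. Since $E_Z\subset E_K$, (2.1) yields
$$\|y_{\mathbf m}\|\le\|y\|+\|z\|\le2\operatorname{dist}(y,E_K)+2\operatorname{dist}(z,E_Z)\lesssim\|y_{\mathbf m}-f\|_W+q(w)+q(z).$$
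Insert the bounds for $q(w)$ and $q(z)$, and let $\eta\to0$ and $f\to y_{\mathbf m}$. Using (3.8) and taking the supremum over $\mathbf m$, we obtain (3.12).

Now fix $\rho\ge2\max\{c_0,c_1\}$. We use (3.12) twice.

First, take $\lambda_N=1$ and $M_j=\lfloor\rho^{N-i}/(2c_1)\rfloor$ for all $j>i$. The first term on the right contributes at most $b_i/2$, so for some constant $c_2$,
$$b_i\le c_2\,\rho^{-(N-i)(p-1)}\sum_{j>i}b_j.$$
Downward induction gives
$$\sum_{j\ge i}b_j\le b_N\prod_{k\ge1}\big(1+c_2\rho^{-k(p-1)}\big)\lesssim b_N.$$
Together with (3.11), these two estimates show that $b_i\lesssim\rho^{i(p-1)}$ for $0\le i\le N$.

Second, take $i=0$, $\lambda_j=1/N$ and $M_j=N\rho^j$ for $1\le j\le N$. Then
$$1\lesssim b_0\lesssim b_0N^{2-p}+N^{2-p}\lesssim N^{2-p}.$$
Since $p>2$, this is false for large $N$. Both cases are impossible, and so $p=2$. $\square$

**Remark 3.2** Case II uses only smoothness and strict convexity. Thus, for $p>2$ and $mp\le d$, the set $C_\psi$ is not a nonexpansive retract for any equivalent smooth and strictly convex norm. We do not know whether 2-uniform smoothness can be weakened in the same way when $mp>d$.

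Next, we show that neither strict convexity nor the exact Lipschitz constant can be given up in Theorem 3.1.

**Theorem 3.3** *Let $E=W^{m,p}(\Omega)$, where $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $p\ge2$ and $mp>d$. Define*
$$Qu=u+\max\{0,-\min_{\overline\Omega}u\}.$$
*Then $Q$ is a sunny retraction onto $C_0$ with the following properties.*

(a) *$Q$ is nonexpansive for some equivalent 2-uniformly smooth norm.*

(b) *For each $\varepsilon>0$, $Q$ is $(1+\varepsilon)$-Lipschitz for some equivalent uniformly convex and 2-uniformly smooth norm.*

*Proof* It is immediate that $Q$ is a sunny retraction. Let $\bar u$ be the mean of $u$, and put
$$[u]=\|u-\bar u\|_W,\qquad\|u\|_0=([u]^2+\bar u^2)^{1/2}.$$
The norm $\|\cdot\|_0$ is equivalent, uniformly convex and 2-uniformly smooth. Choose $M$ with $\max|u-\bar u|\le M[u]$ for all $u$. Let the unit ball of $\|\cdot\|$ be the sum of the unit ball of $\|\cdot\|_0$ and the segment $[-M,M]$ of constant functions. Then $\|u\|\ge[u]$, with equality when $|\bar u|\le M[u]$. In particular, equality holds when $u$ has a zero in $\overline\Omega$.

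We denote dual norms by the same symbols, so that $\|\xi\|=\|\xi\|_0+M|\xi(1)|$ for $\xi\in E^*$. Let $\|\xi\|=\|\zeta\|=1$, with $a=\|\xi\|_0\le b=\|\zeta\|_0$. By Lindenstrauss duality [16], the dual of $\|\cdot\|_0$ is 2-uniformly convex. Since $a$ is bounded away from zero,
$$2-\|\xi+\zeta\|\ge a+b-\|\xi+\zeta\|_0\ge a\Big(2-\Big\|\frac\xi a+\frac\zeta b\Big\|_0\Big)\gtrsim\Big\|\frac\xi a-\frac\zeta b\Big\|^2\gtrsim\|\xi-\zeta\|^2.$$
Using duality again, we conclude that $\|\cdot\|$ is 2-uniformly smooth on $E$.

Let $w=u-v$. Then $Qu-Qv=w+c$, where the constant $c$ lies in the convex hull of $0$, $-\min w$ and $-\max w$. Both $w-\min w$ and $w-\max w$ have a zero, so their norms equal $[w]\le\|w\|$. Convexity gives $\|w+c\|\le\|w\|$, which proves (a).

For (b), take the norm $(\|u\|^2+\eta\|u\|_0^2)^{1/2}$ with $\eta>0$. It is uniformly convex and 2-uniformly smooth, and its ratio to $\|u\|$ tends uniformly to $1$ as $\eta\to0$. $\square$

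## 4 Applications

Throughout this section, $\Omega$ is a bounded Lipschitz domain, $p>2$, and $E$ is $W^{m,p}(\Omega)$ or $W_0^{m,p}(\Omega)$ with an arbitrary equivalent uniformly convex and 2-uniformly smooth norm. We fix $\psi\in E$.

First, we show that the obstruction affects the solvability of (1.1) itself.

**Theorem 4.1** *For $x\in E$, let $A_x$ be the 1-inverse-strongly accretive mapping $A_xu=u-x$. Then the set of $x\in E$ with $\mathrm{BVI}(C_\psi,A_x)=\emptyset$ is nonempty and open.*

*Proof* Let $u\in\mathrm{BVI}(C_\psi,A_x)$ and $u'\in\mathrm{BVI}(C_\psi,A_{x'})$. Testing each inequality with the other solution and adding, we get
$$\|u-u'\|^2\le\langle x-x',J(u-u')\rangle.$$
Thus the solution is unique when it exists, and it depends nonexpansively on $x$. Since $C_\psi$ is closed and $J$ is continuous, the set of $x$ for which a solution exists is closed.

For $x\in C_\psi$, the solution is $x$ itself. If a solution existed for every $x$, the solution mapping would therefore be a nonexpansive retraction onto $C_\psi$. This contradicts Theorem 3.1. $\square$

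One might instead try to encode the obstacle in the operators, and to work over a larger constraint set. This fails as well.

**Theorem 4.2** *Let $C$ be a convex sunny nonexpansive retract of $E$, let $S:C\to C$ be a strict pseudocontraction, and let $A:C\to E$ be inverse-strongly accretive. Then*
$$F(S)\cap\mathrm{BVI}(C,A)\ne C_\psi.$$

*Proof* Let $Q_C$ be the sunny nonexpansive retraction onto $C$. By Lemma 2.2, for small $t>0$ the mappings
$$((1-t)I+tS)Q_C\qquad\text{and}\qquad Q_C(I-tA)Q_C$$
are nonexpansive on $E$. The fixed point set of the first is $F(S)$, and by [1], that of the second is $\mathrm{BVI}(C,A)$. By Lemma 2.1, the intersection of these sets is either empty or a nonexpansive retract of $E$. By Theorem 3.1, $C_\psi$ is neither. $\square$

## References

1. Aoyama, K, Iiduka, H, Takahashi, W: Weak convergence of an iterative sequence for accretive operators in Banach spaces. Fixed Point Theory Appl. **2006**, Article ID 35390 (2006)
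2. Yu, L, Song, J: Strong convergence theorems for solutions of fixed point and variational inequality problems. J. Inequal. Appl. **2014**, Article ID 215 (2014)
3. Kinderlehrer, D, Stampacchia, G: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
4. Bruck, RE: A characterization of Hilbert space. Proc. Am. Math. Soc. **43**, 173-175 (1974)
5. Randrianantoanina, B: Norm-one projections in Banach spaces. Taiwan. J. Math. **5**, 35-95 (2001)
6. Wu, J: Finite-codimensional geometry and nonlinear rigidity in Banach spaces. Preprint, arXiv:2612.43981
7. Aharonov, Y, Vardi, M: Meaning of an individual "Feynman path". Phys. Rev. D **21**, 2235-2240 (1980)
8. Young, LC: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. **67**, 251-282 (1936)
9. Feyel, D, de La Pradelle, A, Mokobodzki, G: A non-commutative sewing lemma. Electron. Commun. Probab. **13**, 24-34 (2008)
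10. Cioranescu, D, Murat, F: A strange term coming from nowhere. In: Topics in the Mathematical Modelling of Composite Materials, pp. 45-93. Birkhäuser, Boston (1997)
11. Adams, RA, Fournier, JJF: Sobolev Spaces, 2nd edn. Academic Press, Amsterdam (2003)
12. Bruck, RE: Nonexpansive retracts of Banach spaces. Bull. Am. Math. Soc. **76**, 384-386 (1970)
13. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
14. Benyamini, Y, Lindenstrauss, J: Geometric Nonlinear Functional Analysis, vol. 1. Am. Math. Soc., Providence (2000)
15. Kadec, MI, Pełczyński, A: Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. Stud. Math. **21**, 161-176 (1962)
16. Lindenstrauss, J: On the modulus of smoothness and divergent series in Banach spaces. Mich. Math. J. **10**, 241-252 (1963)
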